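\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dif}{\mathrm d}
\newcommand{\KL}{\operatorname{D}_{\mathrm{KL}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TC}{TC}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\title{Overconfidence of the Naive Mean Field approximation without convexity, for Linear Regression with rotationally invariant designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Naive Mean Field (NMF) approximation is commonly said to underestimate the posterior variance. This is a theorem for Gaussian posteriors, and it is false in general. For linear regression with proportionally many features and observations and a non-Gaussian prior, the claim has rested on numerical evaluation of asymptotic formulas that require a convex variational problem.

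We prove the claim for \textit{iid} Gaussian designs and, more generally, for rotationally invariant designs with a bounded, non-degenerate limiting spectrum. With high probability, the average variance of every globally optimal NMF distribution is at most that of the posterior, up to $o(1)$. This holds simultaneously for all response vectors and all product priors whose exponential tilts obey a fixed variance bound. Bounded, log-concave and Gaussian spike and slab priors qualify. We assume neither convexity, nor a correct model, nor a low signal-to-noise ratio. For a fixed non-degenerate \textit{iid} prior in this class and responses from a noisy linear model with bounded signal strength, (a) the inequality is strict, (b) NMF misses the log-normalizing constant at leading order, and (c) NMF credible balls have exponentially small posterior probability.

The results follow from a two-sided bound: the gap in the evidence lower bound lies between the Onsager correction at the NMF variance and the Onsager correction at the posterior variance. The main new step shows that global NMF optimality alone makes the Onsager-corrected objective a lower bound on the evidence.
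\end{abstract}

\section{Introduction}

The Naive Mean Field (NMF) approximation replaces a posterior by the nearest product distribution. The standard warning that comes with it is that the result is too concentrated \cite{blei}. For Gaussian targets this follows from a matrix inequality \cite{turner,ms,mps}, and it carries over to fixed-dimensional models with asymptotically normal posteriors \cite{wt,wb}. Neither argument applies to regression with a non-Gaussian prior when the number of features $p$ is comparable to the sample size $n$. There the posterior need not be close to Gaussian, and it can have many modes.

Qiu \cite{qiu} studied this regime for \textit{iid} Gaussian designs and symmetric priors that make the NMF objective strongly convex. That paper characterizes the NMF solution by a fixed point equation. Solving the equation numerically reveals both overconfidence and a gap in the log-normalizing constant. As its discussion section makes clear, this is a tool for examining one prior at a time; neither phenomenon is proved, and the non-convex case is left open.

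We prove both phenomena, with overconfidence measured by the average variance and by credible balls. Our argument compares NMF with the posterior directly and computes the limit of neither. This is why it needs no convexity and no model for the response.

We first fix the setup. Given $X\in\R^{n\times p}$ and $y\in\R^n$, the statistician fits a linear model with Gaussian noise of fixed variance $\sigma^2$ and a product prior $\pi=\prod_{i=1}^p\pi_i$. The posterior is
\[
\mu(\dif\beta)=\frac{1}{\mathcal Z_p}e^{U(\beta)}\pi(\dif\beta),\qquad U(\beta):=-\frac{\|y-X\beta\|^2}{2\sigma^2}.
\]
We write $S:=X^TX/\sigma^2$, $d_i:=S_{ii}$ and $b:=X^Ty/\sigma^2$.

\begin{defn}[NMF distributions]
For a product distribution $Q$ with finite second moments, the normalized evidence lower bound (ELBO) is
\[
L(Q):=\frac1p\Big(\E_QU-\KL(Q\|\pi)\Big).
\]
Let $L^\star:=\sup_QL(Q)$. An NMF distribution is any global maximizer $\hat Q$, and $\hat u$ denotes its mean. The NMF gap is
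\[
\Delta:=\frac1p\log\mathcal Z_p-L^\star=\frac1p\inf_Q\KL(Q\|\mu).
\]
\end{defn}

\begin{defn}[Measures of spread]
For a distribution $\nu$ on $\R^p$, let $V(\nu):=p^{-1}\sum_i\Var_\nu(\beta_i)$. For an NMF distribution, let
\[
\hat V:=V(\hat Q),\qquad \hat W:=\frac1p\sum_{i=1}^p\Var_{\hat Q}\big((\beta_i-\hat u_i)^2\big).
\]
\end{defn}

The $i$-th term of $\hat W$ vanishes exactly when $\hat Q_i$ is a point mass or is uniform on two points. Under the assumptions of Section~\ref{sec:assumptions}, our main result reads
\begin{equation}\label{eq:informal}
g\big((1+c\hat W)\hat V\big)-o(1)\ \le\ \Delta\ \le\ g\big(V(\mu)\big)+o(1).
\end{equation}
Here $c>0$, and $g$ is a strictly increasing function that depends only on the limiting spectrum of $S$. It is the Onsager correction in the Thouless--Anderson--Palmer (TAP) free energy \cite{tap,pp}. Comparing the two ends of \eqref{eq:informal} gives $V(\mu)\ge(1+c\hat W)\hat V-o(1)$.

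The left inequality is the main difficulty. The Onsager correction comes from a first moment calculation, and around an arbitrary product distribution it can overstate the contribution of the fluctuations. We show that it does not do so around a global maximizer of the ELBO.

Regarding earlier work, NMF is accurate to leading order when $p=o(n)$ and the design is nearly orthogonal \cite{mukherjee}; see \cite{ldm} for the coverage of linear functionals in a related regime. In the proportional regime, the TAP free energy was proposed for regression in \cite{kmtz}. Celentano, Fan, Lin and Mei \cite{cflm} proved that it has a local optimizer giving calibrated inference, for Gaussian designs and a correctly specified model. Failures of NMF in low-rank models were proved in \cite{gjm,fmm}. Even with a Gaussian prior, NMF can overestimate the variance in particular directions \cite{odgers}, so some averaging is needed. We are not aware of an earlier proof of $\hat V\le V(\mu)+o(1)$ for a general class of non-Gaussian priors in the proportional regime, even under the assumptions of \cite{qiu}.

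On the spin glass side, the right inequality in \eqref{eq:informal} is a relative of Belius's TAP upper bound for Gaussian Hamiltonians \cite{belius}. Our proof of it combines the nearly orthogonal replicas of Subag \cite{subag} (see also \cite{cps,fls}), Eldan's decomposition of measures \cite{eldan,am}, and spherical integrals \cite{gm,gh}. Lower bounds with the classical Onsager term are known for spherical spins under Plefka's condition \cite{bk}, and for orthogonally invariant Ising models at high temperature \cite{fw}. A recent preprint \cite{openai} determines the limiting free energy of the latter models at all temperatures. We do not use these free energy formulas. We need a bound around a product distribution that itself depends on the design.

\section{Results}

We list the assumptions, state the two main theorems, and then describe designs and priors to which they apply.

\subsection{Notations and main assumptions}\label{sec:assumptions}

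\textbf{Notations:} Limits are taken as $p\to\infty$, with $n=n(p)$. An event holds \emph{with high probability} if its probability tends to one. It holds \emph{with overwhelming probability} if, for every $C$, it fails with probability at most $e^{-Cp}$ for all large $p$. Positive constants $c,C$ do not depend on $p$ and may change between occurrences. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$. As in \cite{qiu}, the exponential tilt $\pi_i^{(h,s)}$ is the distribution with density proportional to $e^{hx-sx^2/2}$ with respect to $\pi_i$.

\begin{assumption}[Design]\label{as:design}
\leavevmode
\begin{itemize}
\item[(a)] For some constant $K$, $\|S\|_\op\le K$ with high probability. The empirical spectral distribution of $S$ converges weakly, in probability, to a deterministic law that is not a point mass. Let $d>0$ be the mean of this law.
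\item[(b)] $\max_i|d_i-d|\to0$ in probability.
\item[(c)] The law of $S$ is invariant under orthogonal conjugation. More generally, it suffices that $\KL(\mathrm{Law}(S)\|\mathrm{Law}(S^\circ))=O(p)$ for some random symmetric matrix $S^\circ$ with this invariance.
\end{itemize}
\end{assumption}

\begin{assumption}[Prior]\label{as:prior}
The prior belongs to the class $\mathcal P_M$ of product distributions such that $\pi_i^{(h,s)}$ has variance at most $M$ for all $i$, all $h\in\R$ and all $s\in[d/2,2d]$.
\end{assumption}

Under these assumptions NMF distributions exist with high probability (Lemma~\ref{lem:max}). They need not be unique.

Let $J:=dI-S$ and let $\rho$ be its limiting spectral distribution. Then $\rho$ is centered and supported in $[-K,K]$.

\begin{defn}[Onsager function]\label{def:g}
For $v\ge0$,
\[
g(v)=g_\rho(v):=\frac12\sup\Big\{\int\big(v\lambda f(\lambda)+\log f(\lambda)\big)\rho(\dif\lambda):\ f>0,\ \int f\,\dif\rho=1\Big\}.
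\]
\end{defn}

By Lemma~\ref{lem:g}, $g$ is a convex increasing bijection of $[0,\infty)$, and $2g'$ is the $R$-transform of $\rho$ on the positive part of that transform's domain. For $X_{ij}\overset{iid}\sim\mathcal N(0,1/n)$ and $n/p\to\alpha$, the $R$-transform of the Marchenko--Pastur law gives the familiar expression
\[
g(v)=\frac{v}{2\sigma^2}-\frac\alpha2\log\Big(1+\frac{v}{\alpha\sigma^2}\Big).
\]
This is valid for all $v$ if $\alpha\le1$, and for $v\le\alpha\sigma^2/(\sqrt\alpha-1)$ if $\alpha>1$.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:design} holds and fix $M>0$. There is $c=c(\rho,d,K,M)>0$ such that for every $\varepsilon>0$ the following holds with high probability. Simultaneously for all $y\in\R^n$, all $\pi\in\mathcal P_M$ and all NMF distributions $\hat Q$,
\begin{equation}\label{eq:sandwich}
g\big((1+c\hat W)\hat V\big)-\varepsilon\ \le\ \Delta\ \le\ g\big(V(\mu)\big)+\varepsilon
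\end{equation}
and
\begin{equation}\label{eq:variance}
V(\mu)\ \ge\ (1+c\hat W)\,\hat V-\varepsilon.
\end{equation}
\end{theorem}

\begin{remark}
The probability is over $X$ alone. The response may come from any model or from an adversary who sees $X$. The prior may be chosen from $\mathcal P_M$ after seeing the data, as in empirical Bayes.
\end{remark}

Theorem~\ref{thm:main} follows from a more geometric statement. The gap determines a squared radius
\[
r^\star:=g^{-1}(\Delta)
\]
that separates the posterior from its good product approximations. The posterior does not fit in any smaller ball, while no nearly optimal product distribution has a larger variance.

\begin{theorem}\label{thm:radius}
Suppose Assumption~\ref{as:design} holds and fix $M>0$. There is $c_0=c_0(\rho,d,K,M)>0$ such that for every $\varepsilon>0$ and $v_0\in(0,M]$ the following hold with high probability, simultaneously for all $y\in\R^n$.
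\begin{itemize}
\item[(a)] For every product prior, every center $a\in\R^p$ and every $r\ge0$,
\[
\mu\big(\|\beta-a\|^2\le rp\big)\le\exp\big(-p\,[g(r^\star)-g(r)-\varepsilon]\big).
\]
\item[(b)] For every $\pi\in\mathcal P_M$ and every product distribution $Q$ with finite second moments,
\[
V(Q)\le\max(r^\star,v_0)+\frac{L^\star-L(Q)}{c_0v_0}+\varepsilon.
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:near}
Exact optimization is not required. By part (b) and the right side of \eqref{eq:sandwich}, any product distribution with $L(Q)\ge L^\star-o(1)$ satisfies $V(Q)\le V(\mu)+o(1)$.
\end{remark}

Section~\ref{sec:strategy} outlines the argument. Complete proofs are in the Supplementary Materials.

\subsection{Designs and priors that are covered}

\begin{lemma}[Designs]\label{lem:designs}
Assumption~\ref{as:design} holds in each of the following cases.
\begin{enumerate}
\item $X_{ij}\overset{iid}\sim\mathcal N(0,1/n)$ and $n/p\to\alpha\in(0,\infty)$.
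\item $XO$ has the same law as $X$ for every orthogonal matrix $O$, and Assumption~\ref{as:design}(a) holds.
\item The rows of $X$ are \textit{iid} $\mathcal N(0,\Gamma/n)$, $n/p\to\alpha\in(0,\infty)$, $\Gamma$ has unit diagonal, and $\|\Gamma-I\|_F$ and $\|\Gamma^{-1}\|_\op$ are bounded.
\end{enumerate}
\end{lemma}

\begin{lemma}[Priors]\label{lem:priors}
The variance bound in Assumption~\ref{as:prior} holds for
\begin{enumerate}
\item every distribution on $[-a,a]$, with $M=a^2$;
\item every log-concave distribution, with $M=2/d$;
\item every finite mixture of centered Gaussians and the point mass at $0$, with $M$ depending on the mixture and on $d$.
\end{enumerate}
\end{lemma}

In particular, the Gaussian spike and slab prior, which is the running example of \cite{qiu}, is covered for all values of its hyper-parameters and of the noise level.

\section{Log normalizing constant: a corrected lower bound}

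Theorem~\ref{thm:main} says that the ELBO at its maximum can be increased by $g(\hat V)$, which is computable from the NMF output, and remain a lower bound to leading order. To make the inequalities strict we only have to exclude degenerate marginals. The usual statistical setting does so.

\begin{assumption}[Fixed prior]\label{as:fixed}
All $\pi_i$ equal a fixed distribution $\pi_0$ that satisfies the bound in Assumption~\ref{as:prior} and is not a point mass. For some $C$, $\|y\|^2\le Cp$ with high probability. If $\pi_0$ has exactly two support points, we also assume $y=X\beta^\star+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma_\star^2I)$ is independent of $(X,\beta^\star)$ and $\sigma_\star>0$ is fixed.
\end{assumption}

\begin{cor}[Sub-optimality]\label{cor:gap}
Under Assumptions~\ref{as:design} and \ref{as:fixed} there is $c>0$ such that, with high probability, every NMF distribution satisfies $\hat V\ge c$ and
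\[
\frac1p\log\mathcal Z_p\ \ge\ L^\star+g(\hat V)+c.
\]
\end{cor}

\begin{remark}[Both sides of \eqref{eq:sandwich} are attained]
Let $y=0$ and let each $\pi_i$ be uniform on $\{-a,a\}$, with $a^2<1/(2K)$. A product distribution with mean $m$ has $p(L(Q)-L(\pi))\le(K-1/(2a^2))\|m\|^2$, so $\hat Q=\pi$. By symmetry $V(\mu)=\hat V=a^2$, and both bounds give $\Delta\to g(a^2)$.
\end{remark}

\section{Uncertainty quantification: variances and credible balls}

Call the smallest ball centered at $\hat u$ with $\hat Q$-probability at least $1-\zeta$ the NMF credible ball of level $1-\zeta$. The next result shows that its posterior probability is exponentially small, and that recentering it does not help.

\begin{cor}[Overconfidence]\label{cor:balls}
Under Assumptions~\ref{as:design} and \ref{as:fixed} there is $c>0$ such that, with high probability, every NMF distribution satisfies
\[
V(\mu)\ge\hat V+c\qquad\text{and}\qquad\sup_{a\in\R^p}\mu\big(\|\beta-a\|^2\le(\hat V+c)p\big)\le e^{-cp}.
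\]
For fixed $\zeta\in(0,1)$, the NMF credible ball of level $1-\zeta$ therefore has posterior probability at most $e^{-cp}$, with high probability. If in addition $(\beta^\star,y)$ is drawn from the fitted Bayesian model given $X$, the probability that this ball contains $\beta^\star$ tends to $0$.
\end{cor}

For bounded priors we can say exactly when NMF gets the average variance right.

\begin{cor}[The case of equality]\label{cor:equality}
Suppose Assumption~\ref{as:design} holds. Take any sequence of responses, product priors on $[-1,1]^p$ and corresponding NMF distributions, all possibly depending on $X$. Then $V(\mu)-\hat V\to0$ in probability if and only if $\hat W\to0$ in probability.
\end{cor}

The order $\hat V\hat W$ of the deficit in \eqref{eq:variance} is attained by Gaussian priors of small variance. For these, $\hat V\to v$ for some small $v$, $\hat W\to2v^2$, and
\[
V(\mu)\to\int\frac{v}{1-v\lambda}\,\rho(\dif\lambda)=v+v^3\int\lambda^2\,\dif\rho+O(v^4).
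\]

Finally, overconfidence is not a consequence of the direction of the KL divergence alone. Without a condition on the eigenvectors of $S$, it can fail by any factor.

\begin{prop}\label{prop:counter}
For every $C$ there are deterministic designs satisfying Assumption~\ref{as:design}(a) and (b), responses, and product priors on $[0,1]^p$, defined for infinitely many $p$, such that every NMF distribution has $\hat V\ge C\,V(\mu)$, and $V(\mu)$ is a positive constant.
\end{prop}

\section{Discussion: Extensions and Limitations}

The results also apply to Ising models, since the diagonal of $S$ does not affect a posterior on $\{-1,1\}^p$. Take an orthogonally invariant coupling matrix with bounded norm and a non-degenerate limiting spectrum, as in the Sherrington--Kirkpatrick model at any fixed temperature. Subtracting it from a large multiple of the identity gives an invertible $S$, so $b$ is an arbitrary external field. Then \eqref{eq:variance} gives $\|\hat u\|^2\ge\|\E_\mu\beta\|^2-o(p)$, uniformly in the field.

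There are four limitations. First, we treat global maximizers of the ELBO and, by Remark~\ref{rem:near}, near maximizers. We make no claim about poor local maxima. Second, our statements concern the average variance and Euclidean balls. They do not decide whether the coordinatewise equal-tailed intervals examined numerically in \cite{qiu} undercover for every prior and level. Third, designs with \textit{iid} non-Gaussian entries and general correlated designs are not covered. Proposition~\ref{prop:counter} shows that some restriction is necessary. Fourth, we bound $\Delta$ and $V(\mu)-\hat V$ without identifying their limits, and we give no rates for the $o(1)$ terms.

\section{Proof strategy}\label{sec:strategy}

The proof rests on two propositions about the following \emph{Haar model}. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ be deterministic with $\|\Lambda\|_\op\le K$, and suppose its spectral distribution converges to a centered law $\rho$ that is not a point mass. Let $O$ be a Haar orthogonal matrix, and set
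\[
J=O^T\Lambda O,\qquad H(w):=\tfrac12w^TJw.
\]

For a law $\nu$ on $\R^p$, let $\TC(\nu)$ be the KL divergence of $\nu$ from the product of its marginals. Suppose $\beta\sim\nu$ and $\Theta$ are jointly distributed, with mutual information $\mathsf I(\beta;\Theta)$. We write $\nu_\Theta$, $m_\Theta$ and $\Sigma_\Theta$ for the conditional law, mean and covariance of $\beta$, and $Q_\Theta$ for the product of the marginals of $\nu_\Theta$. For any product distribution $P$, the chain rule gives
\begin{equation}\label{eq:chain}
\KL(\nu\|P)+\mathsf I(\beta;\Theta)=\E\,\KL(Q_\Theta\|P)+\E\,\TC(\nu_\Theta).
\end{equation}

The first proposition bounds what correlations can gain inside a ball.

\begin{prop}[Upper bound]\label{prop:upper}
Fix $r,\varepsilon>0$. In the Haar model the following holds with overwhelming probability. For every $a\in\R^p$ and every law $\nu$ supported in $\{\|\beta-a\|^2\le rp\}$, there is $\Theta$ with $\mathsf I(\beta;\Theta)<\infty$, $\E\|\Sigma_\Theta\|_F\le\varepsilon p$ and
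\[
\mathsf I(\beta;\Theta)+\E\Big[\tfrac12\tr(J\Sigma_\Theta)-\TC(\nu_\Theta)\Big]\le p\,g(r)-\frac{g(r)}{r}\,\E\|m_\Theta-a\|^2+\varepsilon p.
\]
\end{prop}

Applied to the posterior restricted to a ball, this yields Theorem~\ref{thm:radius}(a). For the lower bound we isolate the one property of an ELBO maximizer that matters.

\begin{defn}[Stability]
Let $Q$ be a centered product distribution. Put $\psi_Q(\theta):=\log\E_Qe^{\theta^Tw}$ and let $\psi_Q^*$ be its convex conjugate. We call $Q$ \emph{$M$-sub-Gaussian} if $\psi_Q(\theta)\le M\|\theta\|^2/2$ for all $\theta$. We call it \emph{$\eta$-stable for $J$} if
\[
\tfrac12m^TJm\le\psi_Q^*(m)+\eta\|m\|^2\qquad\text{for all }m\in\R^p.
\]
\end{defn}

Let $\mathcal Q(v_0,M)$ be the set of centered $M$-sub-Gaussian product distributions with $V(Q)\ge v_0$. Define
\[
\Phi_\varepsilon(Q):=\frac1p\log\int_{|\|w\|^2/p-V(Q)|\le\varepsilon}e^{H(w)}\,Q(\dif w),\qquad
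\eta^\star(v,M):=\min\Big\{\frac{g(v/2)}{v},\frac1{4M}\Big\}.
\]

\begin{prop}[Lower bound]\label{prop:lower}
Fix $v_0,M,\varepsilon>0$ and $0<\eta<\eta^\star(v_0/2,M+1)/3$. In the Haar model, with overwhelming probability, every $Q\in\mathcal Q(v_0,M)$ that is $\eta$-stable for $J$ satisfies
\[
\Phi_\varepsilon(Q)\ge g(V(Q))-\varepsilon.
\]
\end{prop}

To prove this we replace $H$ by $tH$ and follow the amount $D(t)$ by which the free energy falls short of $g(tV(Q))$. Stability and Proposition~\ref{prop:upper} bound the overlap of two replicas by a multiple of $D(t)$. Integration by parts on the orthogonal group bounds $D'(t)$ by a multiple of the overlap. Since $D(0)=o(1)$, Gr\"onwall's inequality gives $D(1)=o(1)$. Closing a differential inequality through the overlap is familiar from high-temperature spin glass theory \cite{gt}; here stability replaces the high-temperature assumption. The argument still works after Haar measure is tilted toward any set of measure $e^{-Cp}$. This gives overwhelming probability, and hence allows $Q$ to depend on $J$.

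Lastly, we apply Proposition~\ref{prop:lower} to a maximizer of $L+\eta V$, which rewards variance. Such a maximizer is stable with slack of order $\eta$. If its variance exceeded $r^\star$ and $v_0$ by a constant, its ELBO would have to fall below $L^\star$ by more than the reward can repay. This proves Theorem~\ref{thm:radius}(b).

\newpage
\appendix
\section*{Supplementary Materials}

\section{Technical lemmas and basic facts}

Throughout, $\lambda_+:=\max\operatorname{supp}\rho$.

\begin{lemma}[The Onsager function]\label{lem:g}
Let $\rho$ be a centered law on $[-K,K]$ that is not a point mass.
\begin{itemize}
\item[(a)] The function $g$ is convex and $K/2$-Lipschitz, $g(0)=0$, and on each bounded interval $g(v)\ge cv^2$ for some $c>0$. Hence $g$ is strictly increasing, $g(v)/v$ is non-decreasing, and $g^{-1}$ is subadditive.
\item[(b)] If $\lambda\sim\rho$ and $\lambda'\sim\rho'$ can be coupled with $|\lambda-\lambda'|\le\delta$, then $|g_\rho(v)-g_{\rho'}(v)|\le\delta v/2$. The law of $t\lambda$, $t>0$, has Onsager function $v\mapsto g(tv)$.
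\item[(c)] For $v>0$,
\begin{equation}\label{eq:dual}
g(v)=\frac12\inf_{z>\lambda_+}\Big\{vz-1-\int\log\big(v(z-\lambda)\big)\rho(\dif\lambda)\Big\}.
\end{equation}
If $v<\int(\lambda_+-\lambda)^{-1}\dif\rho$, then $2g'(v)=z(v)-1/v$, where $z(v)>\lambda_+$ solves $\int(z-\lambda)^{-1}\dif\rho=v$. This covers every $v>0$ when $\rho$ has an atom at $\lambda_+$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $g$ is a supremum of affine functions with slopes in $[-K/2,K/2]$, and $g(0)=0$ by Jensen's inequality. Take $f=1+s\lambda$ with $0\le s\le1/(2K)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $2g(v)\ge(vs-s^2)\int\lambda^2\dif\rho$. Now let $s$ be a small multiple of $v$.

(b) By conditional Jensen, the supremum does not change if $f$ ranges over all positive random variables of mean one on a space carrying both $\lambda$ and $\lambda'$. This gives the first claim. The second is immediate.

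(c) For $z>\lambda_+$ we have $\log f-v(z-\lambda)f\le-1-\log(v(z-\lambda))$, which gives ``$\le$'' in \eqref{eq:dual}. If $z(v)$ exists, then $f=1/(v(z(v)-\lambda))$ gives equality, and differentiating gives the formula for $g'$. Neither this argument nor (b) uses that $\rho$ is centered. In general, apply the equality to the law of $\min(\lambda,\lambda_+-\delta)$, which has an atom at its top, and use its optimal $z$ plus $\delta$ as a trial point for $\rho$. By (b), the right side of \eqref{eq:dual} is then at most $g(v)+\delta v$. Let $\delta\to0$.
\end{proof}

The next lemma is the easy half of the asymptotics in \cite{gm,gh}. We include a short proof.

\begin{lemma}[Spherical integrals]\label{lem:sph}
In the Haar model, assume $\max_i\lambda_i\le\lambda_+$. Fix $k$ and $R$. For $\Xi\in\R^{p\times k}$ let
\[
F(\Xi):=\tfrac12\tr(\Xi^TJ\Xi)-p\tr g(\Xi^T\Xi/p).
\]
Then $\E e^{F(\Xi)}\le e^{o(p)}$, uniformly over $\|\Xi\|_F^2\le kRp$.
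\end{lemma}

\begin{proof}
Let $\gamma_1,\dots,\gamma_k\in[0,kR]$ be the eigenvalues of $\Xi^T\Xi/p$. Then $F(\Xi)$ has the law of $p\sum_j[\gamma_je_j^T\Lambda e_j/2-g(\gamma_j)]$, where $(e_j)$ is a uniform orthonormal frame. This is $Kp$-Lipschitz in each $\gamma_j$, so it suffices to treat fixed $\gamma_j>0$. Fix $z_j>\lambda_+$.

Let $G\in\R^{p\times k}$ have \textit{iid} $\mathcal N(0,1/p)$ entries and columns $G_j$. Realize the frame as $G(G^TG)^{-1/2}$. The event $\|G^TG-I\|_\op\le p^{-1/4}$ is independent of the frame, has probability tending to one, and implies $\|G_j-e_j\|=o(1)$. Therefore
\begin{align*}
\E\exp\Big(\frac p2\sum_j\gamma_je_j^T\Lambda e_j\Big)
&\le e^{o(p)}\prod_j\E\exp\Big(\frac p2\big[\gamma_jG_j^T\Lambda G_j-(\gamma_jz_j-1)(\|G_j\|^2-1)\big]\Big)\\
&=e^{o(p)}\prod_je^{p(\gamma_jz_j-1)/2}\det\big(\gamma_j(z_jI-\Lambda)\big)^{-1/2}.
\end{align*}
Take logarithms, divide by $p$, let $p\to\infty$, and optimize over $z_j$ using \eqref{eq:dual}.
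\end{proof}

\begin{lemma}[Localization \cite{eldan,am}]\label{lem:loc}
Let $\beta\sim\nu$ satisfy $\|\beta-a\|^2\le rp$, and let $\delta>0$. There is $s\in[\delta,2\delta]$ such that $\Theta=\sqrt s\beta+G$, with $G\sim\mathcal N(0,I_p)$ independent of $\beta$, satisfies
\[
\mathsf I(\beta;\Theta)\le\delta rp,\qquad\E\|\Sigma_\Theta\|_F^2\le rp/\delta,\qquad\E(\beta-m_\Theta)_i^4\le48/\delta^2\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
We use two standard facts about the Gaussian channel: $\mathsf I(\beta;\Theta)\le\frac p2\log(1+sr)$, and $\frac{\dif}{\dif s}\E\tr\Sigma_\Theta=-\E\|\Sigma_\Theta\|_F^2$. The first gives the first bound. Since $0\le\E\tr\Sigma_\Theta\le rp$, the second gives the second bound for some $s\in[\delta,2\delta]$. The third follows from $\beta-m_\Theta=-(G-\E[G|\Theta])/\sqrt s$.
\end{proof}

\begin{lemma}[A finite net]\label{lem:net}
For $M,\delta>0$ there is a finite set $\mathcal M$ of centered laws on $\R$ with the following property. For every centered $M$-sub-Gaussian law $q$ on $\R$, there are $q'\in\mathcal M$ and a law $q''\le e^\delta q$ such that
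\begin{itemize}
\item[(i)] $q'$ and $q''$ can be coupled to differ by at most $\delta$ almost surely;
\item[(ii)] the variances of $q'$ and $q$ differ by at most $\delta$;
\item[(iii)] $\psi_{q'}(\theta)\le\psi_q(\theta)+\delta\theta^2/2$ for all $\theta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $1/\kappa$ be a large integer. Constants below depend only on $M$. Restrict $q$ to the intervals $[j\kappa,(j+1)\kappa)$ with $|j|\le\kappa^{-2}$, and rescale it on each interval so that the mass is rounded down to a multiple of $\kappa^4$. By Chebyshev's inequality, the total mass lost is at most $C\kappa^2$. Normalize to obtain $q''\le(1+C\kappa^2)q$. By Cauchy--Schwarz, the first two moments of $q''$ and $q$ differ by at most $C\kappa$.

Move the mass of each interval to its left endpoint and recenter, to obtain $q'$. Only finitely many laws $q'$ arise, and (i) and (ii) hold with $C\kappa$ in place of $\delta$. The coupling gives
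\[
\psi_{q'}(\theta)\le\psi_q(\theta)+C\kappa^2+C\kappa|\theta|.
\]
For $|\theta|\ge\sqrt\kappa$ the error is at most $C\sqrt\kappa\,\theta^2$. The display also bounds $\psi_{q'}$ on $[-2,2]$, so the third derivatives of $\psi_q$ and $\psi_{q'}$ are bounded by $C$ on $[-1,1]$. For $|\theta|\le\sqrt\kappa$, Taylor's theorem then gives $\psi_{q'}(\theta)-\psi_q(\theta)\le C\kappa\theta^2+C|\theta|^3\le C\sqrt\kappa\,\theta^2$. Choose $\kappa$ small.
\end{proof}

In the regression model, let $J_0:=\operatorname{diag}(d_1,\dots,d_p)-S$, which is $J$ with its diagonal removed. Let $H_0(w):=w^TJ_0w/2$.

\begin{lemma}[Maximizers are stable]\label{lem:max}
Let $\pi\in\mathcal P_M$, $\max_i|d_i-d|\le d/4$ and $0\le\eta\le d/8$. Then $L+\eta V$ attains its maximum over product distributions. Let $Q$ be any maximizer, $u$ its mean, and $w:=\beta-u$. Then $Q_i=\pi_i^{(h_i,d_i-2\eta)}$ with $h=b+J_0u-2\eta u$, and
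\begin{equation}\label{eq:density}
\log\frac{\dif\mu}{\dif Q}=pL(Q)-\log\mathcal Z_p+H_0(w)-\eta\big(\|w\|^2-pV(Q)\big).
\end{equation}
For every product distribution $Q'$ with finite second moments and mean $u+m$,
\begin{equation}\label{eq:compare}
p(L+\eta V)(Q')-p(L+\eta V)(Q)=H_0(m)-\eta\|m\|^2-\KL(Q'\|Q).
\end{equation}
The law of $w$ under $Q$ is $M$-sub-Gaussian and $\eta$-stable for $J_0$.
\end{lemma}

\begin{proof}
For any product distribution $Q$ with mean $u$,
\[
p(L+\eta V)(Q)=U(u)-\sum_i(d_i/2-\eta)\Var_Q(\beta_i)-\KL(Q\|\pi).
\]
All three terms are non-positive. Along a maximizing sequence the divergence is therefore bounded, which gives tightness. The variances are bounded too, and hence so are the means. Along a weakly convergent subsequence the means converge, and the last two terms are upper semicontinuous. So a maximizer $Q$ exists.

Replace $Q_i$ by a law $q$ with mean $x$. Up to an additive constant, the objective becomes $-\KL(q\|q^\circ)-\eta(x-u_i)^2$, where $q^\circ:=\pi_i^{(h_i,d_i-2\eta)}$. By convexity, the choice $q=(1-s)Q_i+sq^\circ$ increases it by at least $s\KL(Q_i\|q^\circ)-O(s^2)$. Hence $Q_i=q^\circ$. Since $d_i-2\eta\in[d/2,2d]$, the cumulant generating function of $Q_i$ has second derivative at most $M$. So $w$ is $M$-sub-Gaussian.

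Substituting these marginals shows that $\log(\dif\mu/\dif Q)-H_0(w)+\eta\|w\|^2$ is constant. Integrating against $Q$ identifies the constant, because $\E_QH_0(w)=0$ and $\KL(Q\|\mu)=\log\mathcal Z_p-pL(Q)$. This proves \eqref{eq:density}. Integrating \eqref{eq:density} against $Q'$ proves \eqref{eq:compare}.

Let $\psi$ be the cumulant generating function of $w$. Take $\dif Q'\propto e^{\theta^Tw}\dif Q$ in \eqref{eq:compare}, whose left side is non-positive. We get $H_0(m)\le\psi^*(m)+\eta\|m\|^2$ for $m=\nabla\psi(\theta)$. These points include the relative interior of the domain of $\psi^*$. The inequality extends to the whole domain by continuity along segments, and it is trivial elsewhere.
\end{proof}

\section{Proofs}

\subsection{The upper bound}

\begin{lemma}\label{lem:entropy}
Fix $R,\varepsilon>0$. In the Haar model, with overwhelming probability, every centered law $\nu$ supported in $\{\|w\|^2\le Rp\}$, with covariance $\Sigma$, satisfies
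\[
\tfrac12\tr(J\Sigma)-\TC(\nu)\le p\,\E_\nu g(\|w\|^2/p)+\varepsilon\Big(p+\sum_i\E_\nu w_i^4+\|\Sigma\|_F^2\Big).
\]
\end{lemma}

\begin{proof}
Replacing each $\lambda_i$ by $\min(\lambda_i,\lambda_+)$ changes $J$ by $o(\sqrt p)$ in Frobenius norm. It thus changes the left side by $o(1)(p+\|\Sigma\|_F^2)$, so we may assume $\max_i\lambda_i\le\lambda_+$.

Fix $\delta>0$ and an integer $k$. Let $\mathcal A:=\delta\mathbb Z\cap[-1/\delta,1/\delta]$. Choose a finite set $\mathcal M_0$ of laws on $\mathcal A$ such that every law $q$ on $\mathcal A$ satisfies $q\le e^\delta q'$ for some $q'\in\mathcal M_0$. By Lemma~\ref{lem:sph}, Markov's inequality and a union bound, outside an event of probability at most $|\mathcal M_0|^pe^{-\delta kp+o(p)}$,
\begin{equation}\label{eq:annealed}
\int_{\|\Xi\|_F^2\le kRp}e^{F(\Xi)}\,P^{\otimes k}(\dif\Xi)\le e^{\delta kp}
\end{equation}
for every product distribution $P$ with marginals in $\mathcal M_0$. Here the $k$ columns of $\Xi$ are independent with law $P$. The rest of the proof is deterministic given \eqref{eq:annealed}.

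Let $w\sim\nu$ and $N:=p+\sum_i\E w_i^4$. Obtain $\xi_i\in\mathcal A$ by rounding $w_i$ toward zero if $|w_i|\le1/\delta$, and set $\xi_i=0$ otherwise. Then $\|\xi\|\le\|w\|$ and $\E\|w-\xi\|^2\le\delta^2N$. By data processing, $\TC(\mathrm{Law}(\xi))\le\TC(\nu)$. So one of the distributions $P$ above satisfies $\KL(\mathrm{Law}(\xi)\|P)\le\TC(\nu)+\delta p$.

Let the columns of $\Omega$ be $k$ independent copies of $w$, and let $\Xi$ be the rounded matrix. The Gibbs variational principle and \eqref{eq:annealed} give
\[
\E F(\Xi)\le k\TC(\nu)+2\delta kp.
\]
By Lidskii's inequality, $A\mapsto\tr g(A)$ is $K/2$-Lipschitz in nuclear norm on positive semidefinite matrices. We use this twice. First,
\[
\E|F(\Omega)-F(\Xi)|\le K\,\E\big[\|\Omega-\Xi\|_F(\|\Omega\|_F+\|\Xi\|_F)\big]\le2K\sqrt R\,\delta kN.
\]
Second, each off-diagonal entry of $\Omega^T\Omega$ has second moment $\|\Sigma\|_F^2$. The off-diagonal part thus has expected nuclear norm at most $k^{3/2}\|\Sigma\|_F$, and
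\[
\E F(\Omega)\ge\frac k2\tr(J\Sigma)-kp\,\E g(\|w\|^2/p)-\frac K2k^{3/2}\|\Sigma\|_F.
\]
Combining the three displays and dividing by $k$,
\[
\tfrac12\tr(J\Sigma)-\TC(\nu)-p\,\E g(\|w\|^2/p)\le(2+2K\sqrt R)\,\delta N+\frac K2\sqrt k\,\|\Sigma\|_F.
\]
For large $p$ the last term is at most $\delta(p+\|\Sigma\|_F^2)$. Choose $\delta$ small in terms of $\varepsilon$, $K$ and $R$. Since $k$ is arbitrary and $\mathcal M_0$ does not depend on it, the probability is overwhelming.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Take $\Theta$ from Lemma~\ref{lem:loc} with $\delta=\varepsilon/(3r)$. Then $\mathsf I(\beta;\Theta)\le\varepsilon p/3$ and $\E\|\Sigma_\Theta\|_F=O(\sqrt p)$, uniformly in $\nu$. Apply Lemma~\ref{lem:entropy} to the conditional law of $\beta-m_\Theta$, with $R=4r$ and tolerance $\varepsilon/[3(1+48/\delta^2+r/\delta)]$. Averaging over $\Theta$,
\[
\E\Big[\tfrac12\tr(J\Sigma_\Theta)-\TC(\nu_\Theta)\Big]\le p\,\E g(\|\beta-m_\Theta\|^2/p)+\varepsilon p/3.
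\]
Put $q:=\|m_\Theta-a\|^2/p\in[0,r]$. We have
\[
\|\beta-m_\Theta\|^2\le(r-q)p+2\big|(m_\Theta-a)^T(\beta-m_\Theta)\big|.
\]
The last term has expectation at most $2(rp\,\E\|\Sigma_\Theta\|_F)^{1/2}=O(p^{3/4})$. The claim follows because $g$ is increasing and Lipschitz, and $g(r-q)\le(1-q/r)g(r)$ by convexity.
\end{proof}

\subsection{The lower bound}

We first treat one deterministic product distribution at a time.

\begin{lemma}\label{lem:core}
Fix $v_0,M>0$, $\varepsilon\in(0,1]$ and $0\le\eta<\eta^\star(v_0,M)$. In the Haar model, let
\[
\mathcal B_Q:=\big\{O:\ Q\text{ is $\eta$-stable for }J\text{ and }\Phi_\varepsilon(Q)\le g(V(Q))-\varepsilon\big\}.
\]
For every $C_0>0$ we have $\sup_{Q\in\mathcal Q(v_0,M)}\mathbb P(\mathcal B_Q)\le e^{-C_0p}$ for all large $p$.
\end{lemma}

\begin{proof}
\emph{Step 0: reduction to an atom at the edge.} For small $\delta>0$ let $\ell:=\lambda_+-\delta$ and
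\[
\lambda_i':=\min(\lambda_i,\ell)+\int(\lambda-\ell)_+\,\rho(\dif\lambda).
\]
The new limit law $\rho'$ is centered and is not a point mass. It has an atom at the top of its support, and no $\lambda'_i$ exceeds that point. Moreover $J'\preceq J+\delta I$, and $|g_{\rho'}(v)-g_\rho(v)|\le\delta v/2$ by Lemma~\ref{lem:g}(b). For small $\delta$, the set $\mathcal B_Q$ is therefore contained in the analogous set for $\Lambda'$ with parameters $\eta+\delta/2$ and $\varepsilon/2$, and $\eta+\delta/2$ is below the threshold for $\rho'$. After enlarging $K$, we may thus assume
\[
\rho(\{\lambda_+\})>0\qquad\text{and}\qquad\max_i\lambda_i\le\lambda_+.
\]

\emph{Step 1: tilting Haar measure.} Suppose the claim fails. Along a subsequence there are $Q=Q_p\in\mathcal Q(v_0,M)$ with $\mathbb P(\mathcal B_Q)\ge e^{-C_0p}$ and $V(Q)\to v\in[v_0,M]$. Write $\eta^\star:=\eta^\star(v,M)\ge\eta^\star(v_0,M)$. Choose a new $\delta>0$ with $\eta_1:=\eta+K\delta<\eta^\star$ and $K\delta(M+1)\le\varepsilon/2$. Set
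\[
f(O):=\inf_{O'\in\mathcal B_Q}\|O-O'\|_\op,\qquad A:=\frac{C_0+1}{\delta},\qquad\tilde{\mathbb P}(\dif O)\propto e^{-Apf(O)}\,\mathbb P(\dif O).
\]
The normalizing constant is at least $e^{-C_0p}$. So $\tilde{\mathbb P}(f\ge\delta)\le e^{-p}$, and events of overwhelming Haar probability have $\tilde{\mathbb P}$-probability tending to one. Moving $O$ by $\delta$ in operator norm changes $H(w)$ by at most $K\delta\|w\|^2$. On $\{f<\delta\}$, therefore, $Q$ is $\eta_1$-stable and $\Phi_\varepsilon(Q)\le g(V(Q))-\varepsilon/2$.

Let $T:=\{w:|\|w\|^2/p-V(Q)|\le p^{-1/4}\}$. By Chebyshev's inequality, $Q(T)\to1$. For $t\in[0,1]$, let $\langle\cdot\rangle_t$ be the average under the law proportional to $\mathbf 1_Te^{tH}\dif Q$, and define
\[
\varphi(t):=\frac1p\log\int_Te^{tH}\dif Q,\qquad D(t):=g(tv)-\tilde\E\varphi(t),\qquad\mathcal R(t):=\frac1p\,\tilde\E\big\|\langle ww^T\rangle_t\big\|_F.
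\]
The quantities $\varphi$, $D$, $D'$ and $\|\langle ww^T\rangle_t\|_F/p$ are bounded uniformly in $t$, $O$ and large $p$. By the previous paragraph,
\begin{equation}\label{eq:ends}
D(0)\to0\qquad\text{and}\qquad\liminf D(1)\ge\varepsilon/2.
\end{equation}
In Steps 2 and 3, $t\in(0,1]$ is fixed. The $o(1)$ terms may depend on $t$, but the constants do not.

\emph{Step 2: the deficit controls the overlap.} Let $\varepsilon'>0$. Apply Proposition~\ref{prop:upper} to $tJ$ and to the law $\nu$ of $w$ under $\langle\cdot\rangle_t$, with $a=0$, $r=v+\varepsilon'$ and tolerance $\varepsilon'$. We have $p\varphi(t)=t\E_\nu H-\KL(\nu\|Q)$ and $\KL(Q_\Theta\|Q)\ge\psi_Q^*(m_\Theta)$. By \eqref{eq:chain}, with $\tilde{\mathbb P}$-probability tending to one,
\[
p\varphi(t)\le\E_\Theta\Big[tH(m_\Theta)-\psi_Q^*(m_\Theta)-\frac{g(tr)}r\|m_\Theta\|^2\Big]+p\,g(tr)+\varepsilon'p.
\]
Sub-Gaussianity gives $\psi_Q^*(m)\ge\|m\|^2/(2M)$. On $\{f<\delta\}$, stability then gives
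\[
tH(m)-\psi^*_Q(m)\le\Big(\eta_1-\frac{1-t}{2M}\Big)\|m\|^2.
\]
Considering $t\ge1/2$ and $t\le1/2$ separately,
\[
\frac{g(tr)}r+\frac{1-t}{2M}\ge\frac{g(tv)}v+\frac{1-t}{2M}\ge\eta^\star.
\]
Hence $(\eta^\star-\eta_1)\E_\Theta\|m_\Theta\|^2\le p(g(tr)-\varphi(t)+\varepsilon')$. Also $\langle ww^T\rangle_t=\E_\Theta[m_\Theta m_\Theta^T+\Sigma_\Theta]$ has Frobenius norm at most $\E_\Theta\|m_\Theta\|^2+\varepsilon'p$. Take $\tilde\E$. Since $\varepsilon'$ is arbitrary,
\begin{equation}\label{eq:overlap}
(\eta^\star-\eta_1)\,\mathcal R(t)\le D(t)+o(1).
\end{equation}

\emph{Step 3: the overlap controls the growth of the deficit.} Let $x:=Ow$, so that $H=x^T\Lambda x/2$. For $i<j$, let $\partial_{ij}$ be the derivative at $s=0$ along $O\mapsto e^{s(E_{ij}-E_{ji})}O$, where $E_{ij}$ are the matrix units. Then
\[
\partial_{ij}x_i=x_j,\qquad\partial_{ij}x_j=-x_i,\qquad\partial_{ij}H=(\lambda_i-\lambda_j)x_ix_j.
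\]
Since $f$ is $1$-Lipschitz in operator norm, $\sum_{i<j}(\partial_{ij}f)^2\le2$ almost everywhere.

Let $z:=z(tv)$ be as in Lemma~\ref{lem:g}(c), and let $B$ be the diagonal matrix with entries $B_i:=1/(tv(z-\lambda_i))$. The equation for $z$ implies $\rho(\{\lambda_+\})\le tv(z-\lambda_+)\le1$. Consequently,
\begin{equation}\label{eq:B}
c\le B_i\le C,\qquad|B_i-B_j|=tv|\lambda_i-\lambda_j|B_iB_j\le Ct,\qquad\frac{\tr B}p\to1,\qquad tvB\Lambda=tvzB-I.
\end{equation}
On $T$, the quantity $N:=x^TBx/p$ lies in $[c,C]$. Define the test functions
\[
\chi_{ij}:=\frac{(B_i-B_j)\,x_ix_j}{N}.
\]
By invariance of Haar measure, $\partial_{ij}\big(\langle\chi_{ij}\rangle_te^{-Apf}\big)$ integrates to zero. That is,
\begin{equation}\label{eq:ward}
\tilde\E\big\langle\partial_{ij}\chi_{ij}+t\chi_{ij}\partial_{ij}H\big\rangle_t=\tilde\E\Big[\langle\chi_{ij}\rangle_t\big(t\langle\partial_{ij}H\rangle_t+Ap\,\partial_{ij}f\big)\Big].
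\end{equation}
We sum \eqref{eq:ward} over $i<j$ and divide by $p^2$.

For the left side, use
\begin{align*}
\sum_{i<j}(B_i-B_j)(x_j^2-x_i^2)&=\|x\|^2\tr B-p\,x^TBx,\\
\sum_{i<j}(B_i-B_j)(\lambda_i-\lambda_j)x_i^2x_j^2&=\|x\|^2\,x^TB\Lambda x-(x^TBx)(x^T\Lambda x).
\end{align*}
Since $\partial_{ij}N=2(B_i-B_j)x_ix_j/p$, the terms in which $N$ is differentiated sum to $O(\|x\|^4/p)=O(p)$. By \eqref{eq:B} and $\|x\|^2/p=v+o(1)$, uniformly on $T$,
\begin{align*}
\frac1{p^2}\sum_{i<j}\big(\partial_{ij}\chi_{ij}+t\chi_{ij}\partial_{ij}H\big)
&=\frac1N\Big[(v-N)+(tvzN-v)-2tN\frac Hp\Big]+o(1)\\
&=tvz-1-2t\frac Hp+o(1).
\end{align*}
Lemma~\ref{lem:g}(c) gives $tvz-1=2t\frac{\dif}{\dif t}g(tv)$, and $\langle H\rangle_t/p=\varphi'(t)$. So the left side equals $2tD'(t)+o(1)$.

For the right side, note that $0\preceq\langle xx^T/N\rangle_t\preceq C\langle xx^T\rangle_t$. By \eqref{eq:B},
\[
\Big(\sum_{i<j}\langle\chi_{ij}\rangle_t^2\Big)^{1/2}\le Ct\,\|\langle xx^T\rangle_t\|_F=Ct\,\|\langle ww^T\rangle_t\|_F.
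\]
The array $(t\langle\partial_{ij}H\rangle_t+Ap\,\partial_{ij}f)_{i<j}$ has Euclidean norm at most $C(1+A)p$. Cauchy--Schwarz and division by $2t$ give
\begin{equation}\label{eq:growth}
D'(t)\le C(1+A)\,\mathcal R(t)+o(1).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:overlap} and \eqref{eq:growth}, there is a constant $C_1$ such that $(D'(t)-C_1D(t))_+\to0$ for each $t\in(0,1]$. These functions are uniformly bounded, so by dominated convergence
\[
e^{-C_1}D(1)-D(0)=\int_0^1e^{-C_1t}\big(D'(t)-C_1D(t)\big)\dif t\le o(1).
\]
This contradicts \eqref{eq:ends}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We may assume $\varepsilon\le1$. Let $\delta\le\min(1,v_0/2)$ be small and take $\mathcal M$ from Lemma~\ref{lem:net}. By Lemma~\ref{lem:core} and a union bound over at most $|\mathcal M|^p$ distributions, the following holds with overwhelming probability. Every $3\eta$-stable $Q'\in\mathcal Q(v_0/2,M+1)$ with marginals in $\mathcal M$ satisfies
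\begin{equation}\label{eq:netbound}
\Phi_{\varepsilon/2}(Q')\ge g(V(Q'))-\varepsilon/2.
\end{equation}

Now let $Q\in\mathcal Q(v_0,M)$ be $\eta$-stable. Apply Lemma~\ref{lem:net} to each marginal to obtain product distributions $Q'$ and $Q''$. Then $Q'\in\mathcal Q(v_0/2,M+1)$. Taking convex conjugates in (iii) gives
\[
\psi_{Q'}^*(m)\ge\inf_{m'}\Big\{\psi_Q^*(m')+\frac{\|m-m'\|^2}{2\delta}\Big\}.
\]
For all $m$ and $m'$, stability of $Q$ gives
\begin{align*}
H(m)&\le\psi_Q^*(m')+\eta\|m'\|^2+K\|m\|\,\|m-m'\|+\frac K2\|m-m'\|^2\\
&\le\psi_Q^*(m')+3\eta\|m\|^2+\Big(2\eta+\frac{K^2}{4\eta}+\frac K2\Big)\|m-m'\|^2.
\end{align*}
So $Q'$ is $3\eta$-stable once $\delta$ is small in terms of $\eta$ and $K$, and \eqref{eq:netbound} applies.

Finally, $Q\ge e^{-\delta p}Q''$, and $Q''$ can be coupled with $Q'$ within Euclidean distance $\delta\sqrt p$. On the shell that defines $\Phi_{\varepsilon/2}(Q')$, such a displacement changes $\|w\|^2/p$ and $H(w)/p$ by at most $C\delta$, with $C=C(K,M)$. Also $|V(Q')-V(Q)|\le\delta$. For small $\delta$ it follows that
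\[
\Phi_\varepsilon(Q)\ge\Phi_{\varepsilon/2}(Q')-C\delta\ge g(V(Q))-\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of the main results}

\begin{lemma}\label{lem:transfer}
Under Assumption~\ref{as:design}, the conclusions of Propositions~\ref{prop:upper} and \ref{prop:lower} hold for $J=dI-S$ with high probability.
\end{lemma}

\begin{proof}
Choose $\delta_p\to0$ so slowly that, with high probability, the spectrum of $S$ lies in $[0,K]$ and its empirical distribution is within $\delta_p$ of the limit in bounded Lipschitz distance. Call such spectra good. The propositions apply to every sequence of good spectra, so they hold uniformly over good spectra.

Let $\mathcal F$ be the set of matrices that have a good spectrum and fall in the exceptional event of either proposition. Conditioning on the spectrum of $S^\circ$ shows that $p^{-1}\log\mathbb P(S^\circ\in\mathcal F)\to-\infty$. By data processing,
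\[
\mathbb P(S\in\mathcal F)\le\frac{\KL(\mathrm{Law}(S)\|\mathrm{Law}(S^\circ))+\log2}{-\log\mathbb P(S^\circ\in\mathcal F)}\to0.\qedhere
\]
\end{proof}

From now on we work on a high probability event on which these conclusions hold for the finitely many parameter values that we need. We also require $\|S\|_\op\le K$ and $\|J-J_0\|_\op=\max_i|d_i-d|=o(1)$. In particular $\|J_0\|_\op\le2K$. This event depends only on $X$.

\begin{proof}[Proof of Theorem~\ref{thm:radius}(a)]
Let $\mathcal D:=\{\|\beta-a\|^2\le rp\}$. Assume $\mu(\mathcal D)>0$, and let $\nu$ be $\mu$ conditioned on $\mathcal D$. For any $\Theta$ with $\mathsf I(\beta;\Theta)<\infty$, we have $\E_{\nu_\Theta}U-\E_{Q_\Theta}U=\tr(J_0\Sigma_\Theta)/2$. By \eqref{eq:chain},
\begin{align*}
\log\mathcal Z_p+\log\mu(\mathcal D)&=\E_\nu U-\KL(\nu\|\pi)\\
&=p\,\E L(Q_\Theta)+\mathsf I(\beta;\Theta)+\E\Big[\tfrac12\tr(J_0\Sigma_\Theta)-\TC(\nu_\Theta)\Big].
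\end{align*}
Here $L(Q_\Theta)\le L^\star$. Since $\tr\Sigma_\Theta\le rp$, replacing $J_0$ by $J$ costs $o(p)$ for fixed $r$. Proposition~\ref{prop:upper} then proves the claim for each fixed $r>0$. Because $g$ is Lipschitz, a finite grid of radii gives uniformity over any bounded range $r\in[0,R]$.

For large $r$, take instead $\Theta=\beta+G$ with $G\sim\mathcal N(0,I_p)$. Then $\mathsf I(\beta;\Theta)\le\frac p2\log(1+r)$ and $\E\tr\Sigma_\Theta\le p$, so
\begin{equation}\label{eq:crude}
\Delta+\frac1p\log\mu(\mathcal D)\le K+\frac12\log(1+r).
\end{equation}
As $g$ grows at least linearly, we can fix $R$ with $K+1+\log(1+2r)\le g(r)$ for all $r\ge R$. This covers the remaining radii.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}(b)]
By Lemma~\ref{lem:g}(a) there is $c_0>0$ such that, for all $v_0\in(0,M]$, the number $\eta:=c_0v_0$ satisfies
\[
\eta\le d/8,\qquad\eta\le g(v_0)/v_0,\qquad2\eta<\eta^\star(v_0/2,M+1)/3.
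\]
Let $Q_\eta$ maximize $L+\eta V$. Put $v:=V(Q_\eta)\le M$ and $r:=\max(r^\star,v_0)$. It suffices to show
\begin{equation}\label{eq:reward}
L(Q_\eta)+\eta v\le L^\star+\eta r+\eta\varepsilon.
\end{equation}
This is clear if $v\le r$, so assume $v>r$.

By Lemma~\ref{lem:max}, the centered version of $Q_\eta$ lies in $\mathcal Q(v_0,M)$ and is $\eta$-stable for $J_0$. Hence it is $2\eta$-stable for $J$. Since $\mu$ has total mass one, \eqref{eq:density} and Proposition~\ref{prop:lower} with tolerance $\varepsilon'$ give
\[
\frac1p\log\mathcal Z_p-L(Q_\eta)=\frac1p\log\E_{Q_\eta}e^{H_0(w)-\eta(\|w\|^2-pv)}\ge g(v)-(1+\eta)\varepsilon'-o(1).
\]
For small $\varepsilon'$ the right side is at least $g(v)-\eta\varepsilon$. On the other hand, $p^{-1}\log\mathcal Z_p=L^\star+g(r^\star)\le L^\star+g(r)$. By convexity,
\[
g(v)-g(r)\ge\frac{g(v_0)}{v_0}(v-r)\ge\eta(v-r).
\]
Together these prove \eqref{eq:reward}.
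\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon'>0$ be small.

\emph{Upper bound.} We may assume $V(\mu)<\infty$. Take balls centered at the posterior mean, and let $R$ be as after \eqref{eq:crude}. If $V(\mu)\le R$, the ball with $r=V(\mu)+\varepsilon'$ has posterior probability at least $\varepsilon'/(R+\varepsilon')$ by Markov's inequality. Theorem~\ref{thm:radius}(a) with tolerance $\varepsilon'$ then gives $\Delta\le g(V(\mu))+C\varepsilon'$ for large $p$. If $V(\mu)>R$, the ball with $r=2V(\mu)$ has probability at least $1/2$, and \eqref{eq:crude} gives $\Delta\le g(V(\mu))$.

\emph{Lower bound.} We show that
\begin{equation}\label{eq:rstar}
r^\star\ge(1+c\hat W)\hat V-C\varepsilon'.
\end{equation}
By Lemma~\ref{lem:max} with $\eta=0$, we have $\hat V\le M$ and $\hat W\le CM^2$. So \eqref{eq:rstar} is trivial if $\hat V<4\varepsilon'$. Otherwise choose $v_0$ of the form $2^{-j}M$ with $\hat V/4<v_0\le\hat V/2$. Only finitely many values of $v_0$ can occur, so Theorem~\ref{thm:radius}(b) holds for all of them at once, with tolerance $\varepsilon'$. Put $\eta:=c_0v_0$.

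Let $w=\beta-\hat u$, $v_i:=\E_{\hat Q}w_i^2$ and $W_i:=\Var_{\hat Q}(w_i^2)$. For $0\le s\le1/M$, let $Q^s$ have density $\prod_i(1+s(w_i^2-v_i))$ with respect to $\hat Q$. Write its mean as $\hat u+m$. By Cauchy--Schwarz and the bound of KL by $\chi^2$,
\[
m_i^2\le s^2MW_i,\qquad\Var_{Q^s}(\beta_i)=v_i+sW_i-m_i^2,\qquad\KL(Q^s\|\hat Q)\le s^2p\hat W.
\]
By \eqref{eq:compare}, applied to the maximizer $\hat Q$ of $L$, we get $L^\star-L(Q^s)\le(1+KM)s^2\hat W$. Theorem~\ref{thm:radius}(b) for $Q^s$ now reads
\[
\max(r^\star,v_0)\ge\hat V+s\hat W\Big(1-sM-\frac{s(1+KM)}{\eta}\Big)-\varepsilon'.
\]
Take $s=c_1\eta$, with $c_1=c_1(d,K,M)$ so small that the bracket is at least $1/2$. The right side then exceeds $\hat V/2\ge v_0$, so the maximum equals $r^\star$. Since $s/2\ge c_0c_1\hat V/8$, we obtain \eqref{eq:rstar} with $c=c_0c_1/8$.

As $g$ is Lipschitz, \eqref{eq:rstar} gives the left side of \eqref{eq:sandwich}. The upper bound and the subadditivity of $g^{-1}$ give $r^\star\le V(\mu)+g^{-1}(C\varepsilon')$. With \eqref{eq:rstar}, this proves \eqref{eq:variance}.
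\end{proof}

\subsection{Proofs of the corollaries}

\begin{lemma}\label{lem:nondeg}
Under Assumptions~\ref{as:design} and \ref{as:fixed} there is $c>0$ such that, with high probability, every NMF distribution has $\hat V\ge c$ and $\hat W\ge c$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:max}, $\hat Q_i=\pi_0^{(h_i,d_i)}$ with
\[
h_i=(b+J_0\hat u)_i=\sigma^{-2}\big(X^T(y-X\hat u)\big)_i+d_i\hat u_i.
\]

Suppose first that $\pi_0$ has at least three support points. Testing $L$ with the prior conditioned on a fixed cube gives $L^\star\ge-C$. Hence $\|y-X\hat u\|^2\le Cp$ and $\KL(\hat Q\|\pi)\le Cp$. For at least three quarters of the coordinates, $\KL(\hat Q_i\|\pi_0)\le4C$. The interval of radius $\sqrt{2M}$ around $\hat u_i$ has $\hat Q_i$-probability at least $1/2$. For these coordinates its $\pi_0$-probability is therefore bounded below, which bounds $|\hat u_i|$. Since also $\|X^T(y-X\hat u)\|^2\le Cp$, we get $|h_i|\le C$ for at least half of the coordinates. Under $\pi_0^{(h,s)}$, the variances of $\beta$ and of $(\beta-\E\beta)^2$ are positive and continuous in $(h,s)$. The claim follows by compactness.

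Now suppose $\pi_0$ is supported on $\{a-\tau,a+\tau\}$, with log-odds $\ell_0$. The log-odds of $\hat Q_i$ are $\ell_i=\ell_0+2\tau(h_i-d_ia)$, and $\hat u_i-a=\tau\tanh(\ell_i/2)$. In vector form,
\[
\ell=\ell^\circ+2\tau^2J_0\tanh(\ell/2),\qquad\ell^\circ:=\ell_0\mathbf 1+2\tau(b-aS\mathbf 1).
\]
Thus $\|\ell\|^2\le Cp$. Using $\tanh^2(x/2)\le|x|$, we also get $\|\ell^\circ\|_1\le\|\ell\|_1+C\sqrt{p\|\ell\|_1}$. Given $(X,\beta^\star)$, the vector $\ell^\circ$ is Gaussian, with covariance a fixed positive multiple of $S$. So $\|\ell^\circ\|_1$ has conditional mean at least $cp$ and, by the Gaussian Poincar\'e inequality, conditional variance at most $Cp$. With high probability, therefore, $\|\ell\|_1\ge cp$. Together with $\|\ell\|^2\le Cp$, this forces a positive fraction of the $|\ell_i|$ into a fixed compact subset of $(0,\infty)$. For those coordinates both variances are bounded below.
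\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:gap} and \ref{cor:balls}]
By Lemma~\ref{lem:nondeg}, \eqref{eq:variance} and \eqref{eq:rstar}, there is $c_2>0$ such that, with high probability, both $V(\mu)$ and $r^\star$ are at least $\hat V+2c_2$. Since $g$ is convex and $g(0)=0$,
\[
\Delta=g(r^\star)\ge g(\hat V+c_2)+g(c_2).
\]
This proves Corollary~\ref{cor:gap}. With Theorem~\ref{thm:radius}(a), it also proves the bound on balls. By Chebyshev's inequality, the NMF credible ball has squared radius at most $p\hat V+(p\hat W/\zeta)^{1/2}=p\hat V+O(\sqrt p)$, so the bound applies to it. Under the fitted model, the coverage probability of the ball is the expectation of its posterior probability, which tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equality}]
Here $w=\beta-\hat u$ has $|w_i|\le2$, so $\hat W\le4\hat V$. By \eqref{eq:variance}, $V(\mu)-\hat V\ge c\hat W^2/4-\varepsilon$ with high probability.

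Conversely, \eqref{eq:density} gives $\log(\dif\mu/\dif\hat Q)=H_0(w)-p\Delta\le4Kp$. For $\theta>0$, the Gibbs variational principle gives
\[
\theta\big(\E_\mu\|w\|^2-p\hat V\big)\le4Kp+\sum_i\log\E_{\hat Q}e^{\theta(w_i^2-v_i)}\le4Kp+\theta^2e^{4\theta}p\hat W.
\]
Since $pV(\mu)\le\E_\mu\|w\|^2$, we get $V(\mu)-\hat V\le4K/\theta+\theta e^{4\theta}\hat W$. As $\varepsilon$ and $\theta$ are arbitrary, the two bounds prove the equivalence.
\end{proof}

\subsection{Examples and the counterexample}

\begin{proof}[Proof of Lemma~\ref{lem:designs}]
In case 2, part (c) of Assumption~\ref{as:design} is immediate. Given the spectrum, each $d_i$ is a quadratic form in a uniform unit vector. Part (b) follows from concentration on the sphere and a union bound.

Case 1 is case 3 with $\Gamma=I$. In case 3, part (a) follows from the Marchenko--Pastur theorem and the usual norm bound for Gaussian matrices, because $\Gamma$ is bounded and its spectral distribution tends to $\delta_1$. Part (b) is $\chi^2$ concentration. The KL divergence of $X$ from the design of case 1 is
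\[
\frac n2(\tr\Gamma-p-\log\det\Gamma)\le Cn\|\Gamma-I\|_F^2=O(p).
\]
Data processing gives (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:priors}]
Case 1 is clear. In case 2, the Brascamp--Lieb inequality bounds the variance by $1/s$. In case 3, tilting turns the component $\mathcal N(0,t_k)$, $t_k\ge0$, into $\mathcal N(h\tau_k,\tau_k)$, where $\tau_k=t_k/(1+st_k)\le1/s$. Let $\tau:=\max_k\tau_k$. Uniformly in $s\in[d/2,2d]$, the new weight of this component is at most $Ce^{-h^2(\tau-\tau_k)/2}$. The second moment about $h\tau$ is therefore at most
\[
\frac1s+C\sum_kh^2(\tau-\tau_k)^2e^{-h^2(\tau-\tau_k)/2}\le\frac1s+C\sum_k(\tau-\tau_k),
\]
which is bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Both the posterior and the NMF problem factorize over diagonal blocks of $S$. It suffices to construct one block and repeat it.

Fix $k\ge2$ and index the block by $j=0,\dots,k$. Let $\beta_j=a_jz_j$, with $a_0=1$ and $a_j=1/k$ for $j\ge1$. Under the prior, the $z_j\in\{0,1\}$ are independent, with odds $1$ for $j=0$ and odds $1/2$ for $j\ge1$. Given $A>0$, set $S_{ij}=A/(a_ia_j)$ for $i\ne j$, and $S_{jj}=d$, with $d$ large enough that $S\succ0$. Put $b_j=da_j/2$, $X=\sigma S^{1/2}$ and $y=\sigma S^{-1/2}b$. Up to an additive constant,
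\[
U=-A\sum_{i<j}z_iz_j.
\]

As $A\to\infty$, the posterior tends to the prior conditioned on $\sum_jz_j\le1$. Under this limit, $z_0=1$ with probability $1/(2+k/2)$, and each other $z_j=1$ with half that probability. The total variance of the block is positive and less than $3/k$.

Any limit point of NMF distributions has $z_j=0$ almost surely for all but at most one $j$. It also minimizes $\KL(\cdot\|\pi)$ among product distributions with this property. If $j$ is the free coordinate, the minimum is a constant minus $\log(1+\text{odds of }z_j)$, and it is attained by the prior marginal. So the limit has $j=0$ and total variance $1/4$.

For a sufficiently large fixed $A$, every NMF distribution therefore has $\hat V\ge(k/12)V(\mu)$. Take $k\ge12C$.
\end{proof}

\end{document}
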